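# Beyond Gumbel Noise: A Spectral Sandwich for Every Log-Concave Ranking Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking of $K$ candidates answers $\binom K2$ pairwise questions, but the answers are dependent. For the Plackett–Luce model, Goswami (2026) showed that its Fisher information lies between $1/(K-1)$ and $1$ times that of a round robin of independent comparisons. That proof uses sequential choice, which is special to Gumbel noise. We ask whether the conclusion is special too.

The edgewise conclusion does not carry over. With Gaussian noise and three candidates, an edge of the ranking's Fisher graph can outweigh the corresponding direct comparison by an arbitrarily large factor. The ranking can also carry more information than the whole round robin in some direction. Nevertheless, we prove that the operator comparison holds for every log-concave noise density, with the upper constant $1$ replaced by $368$. This constant is independent of the noise, the scores and the group size, and no smoothness is required.

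At equal scores the sharp constants are $3/(K+1)$ and $1$, attained by logistic and exponential noise. At general scores the upper constant must be at least $7/5$. For Student noise, which is not log-concave, it grows at least polynomially in $K$. All results concern local Fisher information.

## 1 Introduction

An evaluator who ranks $K$ responses is often modelled as perceiving each score with independent noise and sorting the results. Gumbel noise gives the Plackett–Luce (PL) model (Yellott, 1977), and Gaussian noise gives the model of Thurstone (1927). For most noise laws, a ranking probability is a high-dimensional integral and the Fisher matrix $H$ is a sum over $K!$ rankings.

A simpler matrix is always available. Let $L_{\rm pair}$ be the Fisher matrix of a round robin, in which each pair is compared once with fresh noise. It is a graph Laplacian whose weights depend only on score gaps. For PL, Goswami (2026) proved
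$$
\tfrac1{K-1}L_{\rm pair}\preceq H\preceq L_{\rm pair}.
$$
Our question is whether the round robin still controls the ranking when the noise is not Gumbel.

**From Plackett–Luce to general noise.** Goswami writes each edge weight of $H$ as the corresponding weight of $L_{\rm pair}$ times an *exposure* coefficient, and bounds the exposure by $1$ using the stages of the PL process. General noise has no such stages. Standard inequalities do not replace them, because Fisher information is not subadditive over dependent observations. Comparing the ranking with the raw noisy scores gives a bound that ignores the score gaps and is infinite for uniform or exponential noise.

**Main result.** For every log-concave noise density, every $K\ge2$ and every score vector,
$$
\boxed{\ \tfrac1{K-1}L_{\rm pair}\preceq H\preceq368\,L_{\rm pair}\ }
$$
(Theorem 5.6). This covers Gaussian, logistic, Laplace, exponential and uniform noise. The upper bound is the main contribution. It follows from a more general estimate that allows a different noise density for each candidate and does not need log-concavity (Theorem 5.4).

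**Symmetry as a baseline.** At equal scores, exposure is at most $1$ for all log-concave noise (Theorem 3.1). Away from symmetry, Gaussian exposure is unbounded already for $K=3$ (Theorem 4.1). The main result therefore cannot be proved one edge at a time.

**Why the comparison matters.** A weak cut in the round-robin graph marks a score contrast that pairwise comparisons barely measure. The upper bound says that requesting a ranking cannot repair that weakness by more than a constant factor.

**How we establish the result.** We first reduce to utilities that are uniform on intervals. A ranking changes only through ties, so moving all utilities near a point at a common velocity has no effect on it. We use this freedom to replace a perturbation of the scores by a common velocity in the interior of the intervals. The remaining cost is located near endpoints, where each overlapping pair is charged a bounded number of times.

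## 2 Setup: Random Utilities and Fisher Geometry

Let $X_a=r_a+\varepsilon_a$, for $a=1,\dots,K$, be independent utilities with bounded densities $f_a$. The ranking $\omega$ lists the candidates in decreasing order of utility. Its law is $P_r$, and its Fisher matrix is
$$
H(r)=\sum_{\omega:\,P_r(\omega)>0}\frac{\nabla P_r(\omega)\nabla P_r(\omega)^\top}{P_r(\omega)}.
$$
Since $H\mathbf 1=0$, the weakest identifiable curvature is $\gamma(r)=\lambda_2(H)$, the second-smallest eigenvalue.

Unless stated otherwise, the $\varepsilon_a$ share a density $f$. Let $\rho$ be the density of $\varepsilon_1-\varepsilon_2$ and let $p(\Delta)=\int_\Delta^\infty\rho$. With $B_{ab}=(e_a-e_b)(e_a-e_b)^\top$, define
$$
\kappa(\Delta)=\frac{\rho(\Delta)^2}{p(\Delta)(1-p(\Delta))},\qquad
L_{\rm pair}(r)=\sum_{a<b}\kappa(r_a-r_b)B_{ab},
$$
where $\kappa=0$ if $p\in\{0,1\}$.

**Information carried by ties.** For a real function $g$ of the ranking, put $G_a(x)=\mathbb E[g\mid X_a=x]$. Let $\Gamma_{ab}(x)$ be the expected change in $g$ when $a$ and $b$ are tied at $x$ and the tie is broken for $a$ instead of for $b$. The expectation is over the other utilities, and $\Gamma_{ba}=-\Gamma_{ab}$.

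A *velocity field* is a family $u=(u_1,\dots,u_K)$ of bounded measurable functions on $\mathbb R$. Define
$$
\Lambda(u;g)=\sum_{a<b}\int(u_a-u_b)f_af_b\,\Gamma_{ab}\,dx,\qquad
\mathcal I(u)=\sup_g\{2\Lambda(u;g)-\operatorname{Var}g\}.\tag{1}
$$

**Lemma 2.1 (Tie formula).** *Each $G_a$ is Lipschitz, $P_r$ is continuously differentiable in $r$, and*
$$
\Lambda(u;g)=\sum_a\int u_af_aG_a'\,dx.\tag{2}
$$
*For a constant field $v\in\mathbb R^K$, we have $\Lambda(v;g)=\partial_v\mathbb Eg$ and $\mathcal I(v)=v^\top Hv$.*

**Lemma 2.2 (Revealing labels).** *Suppose the pairs $(X_a,Y_a)$ are independent and $X_a$ has a bounded density given $Y_a$. Let $\mathcal I^Y$ denote the functional in (1) for these conditional densities. Then, for every $g$,*
$$
2\Lambda(u;g)-\mathbb E\operatorname{Var}(g\mid Y)\le\mathbb E\,\mathcal I^Y(u).
$$
*In particular, $\mathcal I(u)\le\mathbb E\,\mathcal I^Y(u)$.*

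Neither lemma needs a common noise density.

**Theorem 2.3 (Graph representation).** *If $f$ is log-concave, then $H=\sum_{a<b}h_{ab}B_{ab}$ with every $h_{ab}\ge0$.*

Appendix A proves these statements. Whenever $\kappa(r_a-r_b)>0$, we define the exposure by $\alpha_{ab}=h_{ab}/\kappa(r_a-r_b)$. For PL this is Goswami's coefficient.

## 3 Symmetry: Logistic and Exponential Noise Are Extremal

At equal scores all pairs have the same exposure, so $H=\alpha L_{\rm pair}$.

**Theorem 3.1 (Sharp symmetric exposure bounds).** *If $f$ is log-concave and $r_1=\dots=r_K$, then*
$$
\frac3{K+1}\le\alpha\le1.
$$
*For every $K$, logistic noise attains the lower bound and exponential noise attains the upper bound.*

Under unit exponential noise, one symmetric ranking is exactly as informative as the round robin, and $\gamma=K$. The saturation of $\gamma$ seen in the PL model is therefore not shared by all log-concave models.

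The proof expresses $\alpha$ as a convex functional of the density-quantile function and checks its extreme points (Appendix B).

## 4 Why Edgewise Exposure Bounds Do Not Extend

**Theorem 4.1 (Gaussian obstruction).** *Let the noise be standard Gaussian and let $r=(-\Delta,0,\Delta)$. As $\Delta\to\infty$,*
$$
\alpha_{13}=\exp\big((\tfrac12+o(1))\Delta^2\big).
$$
*Moreover, for $v=(-1,0,1)$ and all large $\Delta$, we have $v^\top Hv>v^\top L_{\rm pair}v$.*

The middle candidate can fall below the lowest or rise above the highest. Under Gaussian noise these two upsets are nearly exclusive, and their negative correlation creates an edge between the outer candidates. That edge is much heavier than their direct comparison (Appendix C).

It is still light compared with the path through the middle candidate, so an operator bound remains possible. A proof has to allow one edge to be paid for by others.

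## 5 Beyond Symmetry: From Interval Overlap to the Sandwich

We start from a case where the information can be computed directly. Write $d_{ab}=u_a-u_b$.

**Lemma 5.1 (Disjoint segments).** *Suppose each $X_a$ is uniform on one of a family of disjoint segments $Q=(q^-,q^+)$, and $u_a$ is affine on that segment. Then*
$$
\mathcal I(u)\le\sum_Q\frac2{|Q|^2}\sum_{\substack{a<b\\ \text{both on }Q}}\big(d_{ab}(q^-)^2+d_{ab}(q^+)^2\big).
$$

For general intervals, one could cut at every endpoint and apply Lemmas 2.2 and 5.1. This charges a pair once for each piece of its overlap, and so can lose a factor of order $K$. The next theorem removes that loss.

**Theorem 5.2 (Interval bound).** *If the $X_a$ are uniform on arbitrary bounded open intervals $I_a$, then*
$$
H\preceq92\sum_{\substack{a<b\\ I_a\cap I_b\ne\varnothing}}\frac{B_{ab}}{|I_a||I_b|}.
$$

Appendix D gives the proof. To pass to general densities, we slice the region under each graph horizontally.

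**Definition 5.3 (Overlap weight).** For lower semicontinuous densities, let $m_{ab}(y,y')$ be the number of connected components of $\{f_a>y\}\cap\{f_b>y'\}$. Set
$$
\tau_{ab}=\int_0^\infty\!\!\int_0^\infty m_{ab}(y,y')\,dy\,dy'.
$$

**Theorem 5.4 (Overlap bound).** *For any bounded lower semicontinuous densities $f_1,\dots,f_K$, not necessarily translates of one another,*
$$
H\preceq92\sum_{a<b}\tau_{ab}B_{ab}.
$$

Each weight now involves only two candidates. Every log-concave density is bounded and has a lower semicontinuous version, so it remains to prove a two-candidate inequality.

**Lemma 5.5 (Overlap and discriminability).** *For a common log-concave noise density, $\tau_{ab}\le4\kappa(r_a-r_b)$.*

**Theorem 5.6 (Log-concave spectral sandwich).** *For every log-concave $f$, every $K\ge2$ and every $r\in\mathbb R^K$,*
$$
\frac1{K-1}L_{\rm pair}(r)\preceq H(r)\preceq368\,L_{\rm pair}(r).
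$$
*Consequently,*
$$
\frac{\lambda_2(L_{\rm pair})}{K-1}\le\gamma(r)\le368\,\lambda_2(L_{\rm pair}).
$$
*The lower bounds hold for every bounded noise density.*

Appendix E proves the last three results.

**Boundary checks.** For $K=2$, we have $H=L_{\rm pair}$. For unit exponential noise and gap $\Delta\ge0$, direct calculation gives $\tau=e^{-\Delta}$ and $\kappa=e^{-\Delta}/(2-e^{-\Delta})$, in agreement with Lemma 5.5. For Gumbel noise, Goswami's upper constant $1$ is better than ours.

**Corollary 5.7 (Group selection).** *Under log-concave noise, let $\hat S$ maximize $\lambda_2(L_{\rm pair})$ over a finite family of groups of size $K$. Then every group $S$ in the family satisfies*
$$
\gamma(\hat S)\ge\frac{\gamma(S)}{368(K-1)}.
$$

As in Goswami's PL argument, apply the lower bound to $\hat S$ and the upper bound to $S$.

## 6 What a Noise-Independent Bound Cannot Improve

**Theorem 6.1 (Limits of the sandwich).**

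1. *For uniform noise, any $C$ such that $H\preceq CL_{\rm pair}$ for all $K$ and $r$ satisfies $C\ge7/5$.*
2. *For Student noise with $\nu>0$ degrees of freedom, there is $c_\nu>0$ with the following property. For every $K\ge4$, some score vector and candidate $b$ satisfy*
$$
H_{bb}\ge c_\nu K^{1/(\nu+2)}(L_{\rm pair})_{bb}.
$$
3. *For the noise density $(1+x)^{-2}$ on $x>0$, the lower constant $1/(K-1)$ is optimal for every $K$.*

By part 2, log-concavity cannot be replaced by smoothness, symmetry and unimodality. Under Cauchy noise, a ranking can beat the round robin in one direction by a factor of order $K^{1/3}$. By part 3, Goswami's lower constant is exactly the best one valid for all bounded noise densities. Appendix F gives the constructions.

## 7 Related Work

**Fisher information of rankings.** The closest work is Goswami (2026), which introduced the exposure coefficient, the sandwich and its use in group selection, all for PL. Hajek, Oh and Xu (2014) had earlier written the PL Fisher matrix as a Laplacian. At equal scores, the Fisher matrix for general noise follows from classical rank scores (Hájek and Šidák, 1967), and Lee (2026) records the Gaussian case. The lower bound in Theorem 3.1 reflects the classical optimality of Wilcoxon scores for logistic noise.

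**General random utility models.** Shah et al. (2016) and Vojnović and Yun (2017) bound estimation error through a score-independent design Laplacian, with scores confined to a box and constants depending on the noise. The latter authors also observed that, for some noise laws, a single choice can be worth order $K^2$ comparisons. Azari Soufiani, Parkes and Xia (2012) and Zhao and Xia (2018) study full and composite likelihoods. Alovisetti, Mussi and Metelli (2026) study the sample complexity of ranking under log-concave noise. We know of no earlier range-free upper bound on $H$ by a constant multiple of $L_{\rm pair}$ for Gaussian or general log-concave noise.

**Borrowed tools.** Theorem 2.3 is a short application of multivariate total positivity (Karlin and Rinott, 1980). The lower half of Theorem 5.6 uses the decomposition of Hoeffding (1948), as in the variance inequality of Artstein, Ball, Barthe and Naor (2004). Those authors also bound the Fisher information of a marginal by choosing a vector field. Horizontal slicing is the device behind slice sampling (Neal, 2003), and the invariance of ranks under increasing maps is classical. The main new step is Theorem 5.2.

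## 8 Discussion and Conclusion

The PL sandwich combines an edgewise statement with an operator statement. The edgewise statement fails for Gaussian noise. The operator statement holds, up to an absolute constant, throughout the log-concave class.

**What this gives a practitioner.** Groups can be screened under a Thurstone model using only pairwise probit formulas, with a guarantee of the same order in $K$ as Goswami's for PL. By data processing, the upper bound also covers winner-only and top-$m$ feedback.

**What this does not establish.** We locate the best universal upper constant only within $[7/5,368]$. We do not determine the best lower constant over log-concave noise at unequal scores. We assume independent noise of known law, report no experiments, and claim no finite-sample or training guarantee.

## Appendix A: Setup Derivations

**Proof of Lemma 2.1.** With the other utilities fixed, $g$ is a step function of $X_a$ with jumps at the points $X_b$. Averaging these jumps gives
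$$
G_a(y)-G_a(x)=\sum_{b\ne a}\int_x^yf_b\,\Gamma_{ab}.
$$
Thus $G_a$ is Lipschitz, and antisymmetry of $\Gamma$ gives (2).

Increasing $r_a$ by $t$ changes $\mathbb Eg$ to $\int G_a(x+t)f_a(x)\,dx$. Dominated convergence gives
$$
\partial_a\mathbb Eg=\int f_aG_a'=\sum_{b\ne a}\int f_af_b\Gamma_{ab}.
$$
This is continuous in $r$, because translation is continuous in $L^1$ and $L^2$.

The gradient of $P_r(\omega)$ vanishes wherever $P_r(\omega)=0$, since such a point is a minimum. Hence $\Lambda(v;g)=\mathbb E[gs]$ for the mean-zero variable $s=\partial_v\log P_r(\omega)$. The supremum in (1) is then $\mathbb Es^2=v^\top Hv$. ∎

**Proof of Lemma 2.2.** Each term of $\Lambda$ in (1) is linear in each of the $K$ densities separately. We have $|\Gamma_{ab}|\le2\max|g|$ and $\int f_af_b<\infty$, so independence and Fubini's theorem give $\Lambda=\mathbb E\Lambda^Y$. Now average the inequality
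$$
2\Lambda^Y(u;g)-\operatorname{Var}(g\mid Y)\le\mathcal I^Y(u).
$$
The last assertion follows from $\operatorname{Var}g\ge\mathbb E\operatorname{Var}(g\mid Y)$. ∎

**Proof of Theorem 2.3.** A nonnegative function $\psi$ is *log-supermodular* if $\psi(x\vee y)\psi(x\wedge y)\ge\psi(x)\psi(y)$. Products preserve this property, and so does integrating out coordinates (Karlin and Rinott, 1980).

Log-concavity makes $f(x_a-r_a)$ log-supermodular in $(x_a,r_a)$. The set $\{x_{\omega(1)}>\dots>x_{\omega(K)}\}$ is closed under $\vee$ and $\wedge$. Therefore $P_r(\omega)$ is log-supermodular in $r$. For $a\ne b$ and $t>0$,
$$
P_{r+te_a+te_b}(\omega)P_r(\omega)\ge P_{r+te_a}(\omega)P_{r+te_b}(\omega).
$$

Suppose first that the set $\Omega$ of rankings with positive probability is constant near $r$. For small $t$, divide by $P_r(\omega)$ and sum over $\Omega$. All four laws have mass one on $\Omega$, so
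$$
\sum_{\omega\in\Omega}\frac{(P_{r+te_a}(\omega)-P_r(\omega))(P_{r+te_b}(\omega)-P_r(\omega))}{P_r(\omega)}\le0.
$$
Dividing by $t^2$ and letting $t\downarrow0$ gives $H_{ab}\le0$.

Let $\ell\in(0,\infty]$ be the length of the support of $f$. A ranking lies in $\Omega$ exactly when $r_{\omega(j)}-r_{\omega(i)}<\ell$ for all $i<j$. Thus $\Omega$ is locally constant unless some score gap equals $\ell$. In that case, for small $\eta>0$, the vector $(1+\eta)r$ has no such gap and has the same $\Omega$ as $r$. Letting $\eta\downarrow0$ again gives $H_{ab}\le0$.

Since $H\mathbf 1=0$, the representation holds with $h_{ab}=-H_{ab}$. ∎

## Appendix B: Proof of the Symmetric Exposure Bounds

Let $F$ be the noise distribution function and let $J=f\circ F^{-1}$ on $(0,1)$. This function is concave, because $J'(F(x))=(\log f)'(x)$ is nonincreasing. Rescale the noise so that $\int J=\int f^2=\frac12$. This leaves $\alpha$ unchanged and makes $\kappa(0)=1$.

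Each ranking has probability $1/K!$. Write $[i]$ for its $i$th lowest candidate. Applying (1) to its indicator gives
$$
\partial_v\log P_r(\omega)=\sum_{i=1}^Ks_iv_{[i]},\qquad s_i=\beta_{i-1}-\beta_i,
$$
where $\beta_0=\beta_K=0$ and, for $0<i<K$,
$$
\beta_i=K(K-1)\binom{K-2}{i-1}\int_0^1J(t)\,t^{i-1}(1-t)^{K-1-i}\,dt.
$$
Hence $H_{aa}=\|s\|^2/K$ and $\alpha=\|s\|^2/(K(K-1))$.

*Lower bound.* We have $\sum_i s_i=0$ and $\sum_i is_i=\sum_i\beta_i=K(K-1)/2$. The vector $(i-\frac{K+1}2)_i$ has squared norm $K(K^2-1)/12$, so Cauchy–Schwarz gives $\alpha\ge3/(K+1)$.

For logistic noise, $J(t)=3t(1-t)$ and $\beta_i=3i(K-i)/(K+1)$. Then $s_i$ is affine in $i$, and equality holds.

*Upper bound.* Define the tents $J_\theta(t)=\min\{t/\theta,(1-t)/(1-\theta)\}$, with $J_0=1-t$ and $J_1=t$. Concavity gives
$$
J=J(0+)J_0+J(1-)J_1+\int_{(0,1)}\theta(1-\theta)J_\theta\,(-J'')(d\theta).
$$
Each tent has integral $\frac12$, so this is a probability mixture. Since $s$ is linear in $J$, it suffices to show $\|s\|^2\le K(K-1)$ for tents.

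For $J_1$, we have $s=(-1,\dots,-1,K-1)$, which gives equality. The exponential case $J_0$ is its reflection.

Now take $0<\theta<1$ and $q=\theta(1-\theta)$. Let $N,N'$ be independent $\operatorname{Bin}(K,\theta)$ variables, and put $\pi_i=\Pr(N\ge i)$. Let $V_{(i)}$ be the $i$th smallest of $K$ independent uniforms on $(0,1)$. Integration by parts gives
$$
s_i=-\mathbb EJ_\theta'(V_{(i)})=(\theta-\pi_i)/q.
$$
Since $\sum_i\pi_i=K\theta$,
$$
q^2\|s\|^2=Kq-\sum_i\pi_i(1-\pi_i)=Kq-\mathbb E(N-N')_+.
$$
The difference $N-N'$ is the position $Z_K$ of a walk whose steps are $+1$ and $-1$ with probability $q$ each, and $0$ otherwise. Therefore
$$
\mathbb E(Z_K)_+=q\sum_{k=0}^{K-1}\Pr(Z_k=0)\ge q\sum_{k=0}^{K-1}(1-2kq)=Kq-K(K-1)q^2.
$$
This gives $\|s\|^2\le K(K-1)$. ∎

## Appendix C: Proof of the Gaussian Obstruction

Write $p=p(\Delta)$ and $\rho=\rho(\Delta)$. Both are $e^{-(1/4+o(1))\Delta^2}$, and $\rho/p=O(\Delta)$. Put
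$$
A=\{X_1>X_3\},\qquad\delta=\mathbb E[(1+\|\varepsilon\|^2)\mathbf 1_A]=e^{-(1+o(1))\Delta^2}.
$$
Every ranking event $A'\subseteq A$ satisfies $\nabla P(A')=\mathbb E[\varepsilon\mathbf 1_{A'}]$. Thus $P(A')$, $\|\nabla P(A')\|$ and $\|\nabla P(A')\|^2/P(A')$ are all at most $\delta$.

There are three rankings outside $A$. Up to errors $O(\delta)$, their probabilities and gradients are as follows.

| Event | Probability | Gradient |
|---|---|---|
| $\{X_1>X_2\}\setminus A$ | $p$ | $\rho(e_1-e_2)$ |
| $\{X_2>X_3\}\setminus A$ | $p$ | $\rho(e_2-e_3)$ |
| $\{X_1<X_2<X_3\}$ | $1-2p$ | $\rho(e_3-e_1)$ |

It follows that
$$
H=\frac{\rho^2}p(B_{12}+B_{23})+\frac{\rho^2}{1-2p}B_{13}+O(\Delta^2\delta).
$$
The error is $o(\rho^2)$, so $h_{13}\sim\rho^2$. Dividing by $\kappa(2\Delta)=e^{-(1+o(1))\Delta^2}$ gives the stated exposure. Finally,
$$
v^\top Hv=\frac{2\rho^2}p+(4+o(1))\rho^2,\qquad
v^\top L_{\rm pair}v=\frac{2\rho^2}p+(2+o(1))\rho^2.\qquad∎
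$$

## Appendix D: Proof of the Interval Bound

**Proof of Lemma 5.1.** Suppose $M_Q$ candidates lie on $Q$. Their order is uniform and independent of the orders on other segments. For such a candidate $a$,
$$
G_a(q^+)=M_Q\,\mathbb E[g\mathbf 1\{a\text{ is highest on }Q\}],
$$
and the same formula holds at $q^-$ with "lowest". Integrating by parts, the term of $a$ in (2) is
$$
\frac1{|Q|}\Big(u_a(q^+)\big(G_a(q^+)-\mathbb Eg\big)-u_a(q^-)\big(G_a(q^-)-\mathbb Eg\big)\Big).
$$

Let $Z_Q^+$ be the value of $u_a(q^+)$ at the highest candidate on $Q$, minus its mean. Define $Z_Q^-$ in the same way from $q^-$ and the lowest candidate. Then
$$
\Lambda(u;g)=\mathbb E[gZ],\qquad Z=\sum_Q\frac{M_Q}{|Q|}(Z_Q^+-Z_Q^-),
$$
so $\mathcal I(u)=\mathbb EZ^2$. The summands are independent and centered, and
$$
M_Q^2\,\mathbb E(Z_Q^\pm)^2=\sum_{a<b\text{ on }Q}d_{ab}(q^\pm)^2.
$$
The inequality $(x-y)^2\le2x^2+2y^2$ finishes the proof. ∎

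**Proof of Theorem 5.2.** Fix $v\in\mathbb R^K$ and write
$$
w_a=\frac1{|I_a|},\qquad O_{ab}=I_a\cap I_b,\qquad
c_{ab}=w_aw_b(v_a-v_b)^2\mathbf 1\{O_{ab}\ne\varnothing\}.
$$
With $\mathcal E=\sum_{a<b}c_{ab}$, we must show $\mathcal I(v)\le92\mathcal E$. For a nonempty set $A$ of candidates, let $w(A)$ be its total weight and $\bar v(A)$ the $w$-weighted mean of $v$ over it.

*Step 1: windows and velocities.* The function $\sum_aw_a\mathbf 1_{I_a}$ has integral $K$. Choose $z_0<\dots<z_K$ so that all the $I_a$ lie in $[z_0,z_K]$ and this function has integral one over each window $W_j=(z_{j-1},z_j)$. Thus each window contains one utility in expectation.

Put $z_{-1}=-\infty$ and $z_{K+1}=\infty$. For $0\le k\le K$, define
$$
U_k=(z_{k-1},z_{k+1}),\qquad
N_k=\{a:I_a\cap U_k\ne\varnothing\},\qquad
D_k=\{a:U_k\subseteq I_a\},
$$
and let $\phi_k=\bar v(N_k)$. Every interval indexed by $D_k$ overlaps every interval indexed by $N_k$. The choice of windows also gives
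$$
1/|W_j|\le w(N_k)\qquad\text{for }k\in\{j-1,j\}.\tag{3}
$$

Let $u_a$ be continuous on $[z_0,z_K]$ and affine on each window, with
$$
u_a(z_k)=\begin{cases}\phi_k,&a\in D_k,\\ v_a,&a\notin D_k.\end{cases}
$$
If an endpoint of $I_a$ lies in $W_j$, then $a\notin D_{j-1}\cup D_j$. If an endpoint equals $z_k$, then $a\notin D_k$. Hence $u_a=v_a$ at both endpoints of $I_a$.

Integration by parts in (2) now gives
$$
\Lambda(v;g)=\Lambda(u;g)+\mathbb E[Rg],\qquad R=\sum_au_a'(X_a).
$$
The terms of $R$ are independent and centered.

Let $Y_a$ be the index of the window containing $X_a$. Then $R$ is a function of $Y$, so
$$
2\mathbb E[Rg]-\operatorname{Var}\mathbb E[g\mid Y]\le\mathbb ER^2.
$$
Adding the inequality of Lemma 2.2 and taking the supremum over $g$ yields
$$
\mathcal I(v)\le\mathbb ER^2+\mathbb E\,\mathcal I^Y(u).\tag{4}
$$

*Step 2: $\mathbb ER^2\le28\mathcal E$.* The slope of $u_a$ can be nonzero only on windows contained in $I_a$. Therefore
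$$
\mathbb ER^2=\sum_j\sum_a\frac{w_a\,(u_a(z_j)-u_a(z_{j-1}))^2}{|W_j|}.
$$
Only candidates in $D_{j-1}\cup D_j$ contribute to window $j$.

Suppose $a$ lies in exactly one of these two sets, say $D_k$. By (3) and Jensen's inequality, its term is at most
$$
w_aw(N_k)(\phi_k-v_a)^2\le\sum_{b\in N_k}c_{ab}.
$$
The indices $k$ with $a\in D_k$ are consecutive, so this case occurs in at most two windows for each $a$. These terms total at most $2\sum_a\sum_bc_{ab}=4\mathcal E$.

Next let $C=D_{j-1}\cap D_j$ be nonempty and put $m=\bar v(C)$. By (3), the members of $C$ contribute at most
$$
2\sum_{k\in\{j-1,j\}}w(C)w(N_k)(\phi_k-m)^2.
$$
Since $w(N_k)(\phi_k-m)=\sum_{b\in N_k\setminus C}w_b(v_b-m)$, Cauchy–Schwarz and then Jensen give
$$
w(C)w(N_k)(\phi_k-m)^2\le w(C)\sum_{b\in N_k\setminus C}w_b(v_b-m)^2\le\sum_{a\in C}\sum_{b\in N_k\setminus C}c_{ab}.
$$
Window $j$ thus charges each unordered pair at most $4c_{ab}$.

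For a charged pair, $O_{ab}$ meets $(z_{j-2},z_{j+1})$ without containing it, and so has an endpoint there. Each point lies in at most three such intervals. A pair is therefore charged in at most six windows, and these terms total at most $24\mathcal E$.

*Step 3: $\mathbb E\,\mathcal I^Y(u)\le64\mathcal E$.* Given $Y$, cut each window $W_j$ at the endpoints of those $I_c$ with $Y_c=j$. The resulting segments are fixed once $Y$ is given, and each $X_a$ is conditionally uniform on a union of them. Reveal the segment containing each $X_a$. Lemma 2.2, applied conditionally on $Y$, and Lemma 5.1 give
$$
\mathbb E\,\mathcal I^Y(u)\le\mathbb E\sum_Q\frac2{|Q|^2}\sum_{a<b}\mathbf 1\{X_a,X_b\in Q\}\big(d_{ab}(q^-)^2+d_{ab}(q^+)^2\big).\tag{5}
$$

Fix a pair $a,b$ and a window $W_j$ meeting $O_{ab}$. Condition on the window labels of all other candidates. These labels determine the partition of $W_j$ used on the event $Y_a=Y_b=j$. We use three facts about it.

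- Each of its segments $Q\subseteq O_{ab}$ receives both $X_a$ and $X_b$ with probability $w_aw_b|Q|^2$.
- The expected number of these segments is at most two. Indeed, no other $I_c$ has both endpoints in $W_j$, because $c$ and $a$ would then give the window mass greater than one. The number of segments is thus at most $1+\#\{c\ne a,b:Y_c=j\}$.
- Since $d_{ab}$ is affine on $W_j$, each $d_{ab}(q^\pm)^2$ is at most $d_{ab}(z_{j-1})^2+d_{ab}(z_j)^2$.

The contribution of $(a,b,j)$ to (5) is therefore at most $8w_aw_b\big(d_{ab}(z_{j-1})^2+d_{ab}(z_j)^2\big)$. Summing over windows,
$$
\mathbb E\,\mathcal I^Y(u)\le16\sum_k\sum_{\substack{a<b\\ O_{ab}\cap U_k\ne\varnothing}}w_aw_b\,d_{ab}(z_k)^2.\tag{6}
$$

Consider the inner sum at $k$. A pair with both members in $D_k$ contributes zero. A pair with neither member in $D_k$ contributes $c_{ab}$. The mixed pairs, if there are any, contribute
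$$
w(D_k)\sum_{b\in N_k\setminus D_k}w_b(\phi_k-v_b)^2
\le w(D_k)\sum_{b\in N_k\setminus D_k}w_b(\bar v(D_k)-v_b)^2
\le\sum_{a\in D_k}\sum_{b\in N_k\setminus D_k}c_{ab}.
$$
The first inequality holds because $\phi_k$ lies between $\bar v(D_k)$ and $\bar v(N_k\setminus D_k)$, and the latter minimizes the quadratic. The second is Jensen's inequality.

For every pair charged at $k$, the overlap $O_{ab}$ meets $U_k$ without containing it, and so has an endpoint in $U_k$. Each point lies in at most two of the $U_k$. Each pair is thus charged at most four times, and (6) is at most $64\mathcal E$.

Substituting Steps 2 and 3 into (4) gives $\mathcal I(v)\le92\mathcal E$. ∎

## Appendix E: Proofs for the Overlap Bound and Spectral Sandwich

**Proof of Theorem 5.4.** Draw the points $(X_a,y_a)$ independently and uniformly from the regions under the graphs of the $f_a$. Let the label $Y_a$ consist of $y_a$ and the component $I_a$ of the open set $\{f_a>y_a\}$ that contains $X_a$. This component has finite length, and $X_a$ is uniform on it given the label.

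Lemma 2.2 and Theorem 5.2 give
$$
v^\top Hv\le92\sum_{a<b}(v_a-v_b)^2\,\mathbb E\frac{\mathbf 1\{I_a\cap I_b\ne\varnothing\}}{|I_a||I_b|}.
$$
A label $(y,I)$ has probability $|I|\,dy$, so the lengths cancel. Intersecting pairs of components correspond bijectively to components of the intersection. The expectation is therefore $\tau_{ab}$. ∎

**Proof of Lemma 5.5.** Translate $f$ so that $0$ is a mode, and take the log-concave version with $f(0)=M=\sup f$. For $0<y<M$, write the interior of $\{f>y\}$ as $(-\xi(y),\zeta(y))$. These are the slices in Definition 5.3.

At gap $\Delta\ge0$, the slice at height $y$ of the lower-scored candidate meets the slice at height $y'$ of the other only if $\zeta(y)+\xi(y')>\Delta$. Thus $\tau_{ab}\le t(\Delta)$, where
$$
t(\Delta)=\int_0^M\!\!\int_0^M\mathbf 1\{\zeta(y)+\xi(y')>\Delta\}\,dy\,dy'.
$$
Define
$$
T(\Delta)=\int_0^M\!\!\int_0^M(\zeta(y)+\xi(y')-\Delta)_+\,dy\,dy'
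=\int f(x\vee0)\,f((x-\Delta)\wedge0)\,dx.
$$
The first form shows that the right derivative of $T$ is $-t$. In the second form the integrand is jointly log-concave in $(x,\Delta)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $T$ is log-concave.

We claim that
$$
\rho(\Delta)\le T(\Delta)\le2\rho(\Delta)\qquad(\Delta\ge0).\tag{7}
$$
Since $\rho(\Delta)=\int f(x)f(x-\Delta)\,dx$, the first inequality holds for the integrands pointwise. The integrands agree on $[0,\Delta]$. On $(\Delta,\infty)$, the integral for $T$ is $M\int_\Delta^\infty f$. By log-concavity, the corresponding integral for $\rho$ is
$$
\int_0^\infty f(x)f(x+\Delta)\,dx\ge\int_0^\infty f(0)f(2x+\Delta)\,dx=\frac M2\int_\Delta^\infty f.
$$
The region $(-\infty,0)$ is handled by reflection. This proves (7).

If $t(\Delta)=0$, there is nothing left to prove. Otherwise $T(\Delta)>0$, so $\rho(\Delta)>0$, and continuity of $\rho$ gives $0<p(\Delta)\le\frac12$. Log-concavity gives $T(\Delta+s)\le T(\Delta)e^{-s\,t(\Delta)/T(\Delta)}$ for $s\ge0$. By (7),
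$$
p(\Delta)\le\int_\Delta^\infty T\le\frac{T(\Delta)^2}{t(\Delta)}\le\frac{4\rho(\Delta)^2}{t(\Delta)}.
$$
Hence $\tau_{ab}\le t\le4\rho^2/p\le4\kappa$. ∎

**Proof of Theorem 5.6.** The upper bound combines Theorem 5.4 and Lemma 5.5.

For the lower bound, fix $r$ and $v$. Let $S_{ab}$ be the derivative, in direction $v$, of the log-probability of the observed order of $a$ and $b$. Set $S_{ab}=0$ if that order is deterministic. Regard $g=\sum_{a<b}S_{ab}$ as a fixed function of the ranking. Then
$$
\partial_v\mathbb Eg=\sum_{a<b}\mathbb ES_{ab}^2=v^\top L_{\rm pair}v.
$$

Write $S_{ab}=\chi_{ab}(X_a)+\chi_{ba}(X_b)+R_{ab}$, where $\chi_{ab}(X_a)=\mathbb E[S_{ab}\mid X_a]$. By independence, the residuals $R_{ab}$ are orthogonal to each other and to all functions of a single utility. Cauchy–Schwarz gives
$$
\operatorname{Var}g=\sum_a\mathbb E\Big(\sum_{b\ne a}\chi_{ab}\Big)^2+\sum_{a<b}\mathbb ER_{ab}^2\le(K-1)\sum_{a<b}\mathbb ES_{ab}^2.
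$$
Testing (1) with $g/(K-1)$ yields $v^\top Hv\ge v^\top L_{\rm pair}v/(K-1)$.

Minimizing over unit vectors orthogonal to $\mathbf 1$ gives the eigenvalue bounds. ∎

## Appendix F: Proofs of the Limits of the Sandwich

**Uniform noise.** Let the noise be uniform on $(0,1)$. Take $r_i=i\Delta$ with $\frac12<\Delta<1$, and $v_i=i$. Only neighbouring candidates can be inverted. For them $p=(1-\Delta)^2/2$ and $\rho=1-\Delta$, so
$$
v^\top L_{\rm pair}v=\frac{(K-1)\rho^2}{p(1-p)}.
$$

Let $g$ count the inversions. Two inversions sharing a candidate are mutually exclusive, and inversions on disjoint pairs are independent. Hence
$$
\partial_v\mathbb Eg=-(K-1)\rho,\qquad\operatorname{Var}g=(K-1)p(1-p)-2(K-2)p^2.
$$
By (1), $v^\top Hv\ge(\partial_v\mathbb Eg)^2/\operatorname{Var}g$. Letting $K\to\infty$ gives $C\ge(1-p)/(1-3p)$. Letting $\Delta\downarrow\frac12$ gives $p\to\frac18$ and $C\ge7/5$.

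**Student noise.** The upper tail satisfies $\bar F(x)\sim cx^{-\nu}$. The bounds $\rho(\Delta)\le2f(\Delta/2)$ and $p(\Delta)\ge\bar F(\Delta)/2$ show that $\kappa(\Delta)=O_\nu(\Delta^{-\nu-2})$.

Let $n=K-2$ and $\delta=n^{-1/(\nu+2)}$. Give $n$ candidates score zero, and set $r_a=t$ and $r_b=(1+s)t$ with $s\in[\delta,2\delta]$. For large $t$,
$$
(L_{\rm pair})_{bb}\le C_\nu t^{-\nu-2}(n+\delta^{-\nu-2})=2C_\nu n\,t^{-\nu-2}.\tag{8}
$$

Let $A$ be the event that $b$ is first and $a$ is third. We claim that, with $n$ and $s$ fixed,
$$
t^\nu P(A)\longrightarrow nc\big(1-(1+s)^{-\nu}\big)\qquad(t\to\infty).\tag{9}
$$
Fix a small $\eta>0$ and call a noise term large if its absolute value exceeds $\eta t$. Two or more large terms occur with probability $O(t^{-2\nu})$. With none, $A$ fails. With exactly one, there are two ways for $A$ to occur.

- A zero-score candidate lands between $a$ and $b$. This has probability $nc\,t^{-\nu}\big(1-(1+s)^{-\nu}+O(\eta)+o(1)\big)$.
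- Candidate $a$ lands between two zero-score candidates, and hence within $\eta t$ of zero. This has probability $O(\eta t^{-\nu})$.

Letting $t\to\infty$ and then $\eta\downarrow0$ proves (9).

For large $t$, it follows that $\sqrt{P(A)}$ increases by at least $c_\nu'\sqrt{n\delta}\,t^{-\nu/2}$ as $s$ goes from $\delta$ to $2\delta$. Meanwhile $r_b$ moves by $\delta t$. Cauchy–Schwarz gives $H_{bb}\ge4\big(\partial_b\sqrt{P(A)}\big)^2$. By the mean value theorem, some $s$ therefore satisfies
$$
H_{bb}\ge4(c_\nu')^2\,n\,t^{-\nu-2}/\delta.
$$
Comparing with (8), and using $n\ge K/2$, proves part 2.

**One-sided heavy tail.** Let $f(x)=(1+x)^{-2}$ on $x>0$, and take $r=(-t,0,\dots,0)$. Dominated convergence gives $\rho(t)\sim t^{-2}$ and $p(t)\sim t^{-1}$. Hence $(L_{\rm pair})_{11}\sim(K-1)t^{-3}$.

Reveal the other utilities, sorted as $x_1<\dots<x_{K-1}$. Their law does not depend on $r_1$. So $H_{11}$ is at most the expected Fisher information in observing which of the $K$ resulting cells contains $X_1$.

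The top cell contributes $(f^2/\bar F)(t+x_{K-1})\le t^{-3}$. The bottom cell contributes at most $f(t)^2/F(t)=O(t^{-4})$. By Cauchy–Schwarz, the middle cells together contribute at most
$$
\int_t^{t+x_{K-1}}\frac{(f')^2}f\le t^{-3}\min\Big\{\frac43,\frac{4x_{K-1}}t\Big\},
$$
whose expectation is $o(t^{-3})$. Thus $H_{11}\le(1+o(1))t^{-3}$, and no lower constant larger than $1/(K-1)$ is possible. ∎
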